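\documentclass[11pt]{article}
\usepackage{bm,amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\A}{\mathcal A}
\newcommand{\pih}{\widehat{\bm\pi}}
\newcommand{\rs}{\rho_{\mathrm{sync}}}
\newcommand{\ra}{\rho_{\mathrm{async}}}
\newcommand{\brs}{\overline\rho_{\mathrm{sync}}}
\newcommand{\bra}{\overline\rho_{\mathrm{async}}}
\newcommand{\Ts}{\bm T_{\mathrm{sync}}}
\newcommand{\Ta}{\bm T_{\mathrm{async}}}
\newcommand{\aopt}{\alpha_{\mathrm{opt}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

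\title{A short convergence analysis of Zermelo-type iterations\\ for the Bradley--Terry model via relaxed projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum likelihood strengths in the Bradley--Terry (BT) model can be computed by Newman's family of fixed-point iterations, which is indexed by $\alpha\ge0$ and contains Zermelo's algorithm at $\alpha=1$. Han, Lu, and Xu proved that the asynchronous iteration always converges locally, and that its convergence factor increases with $\alpha$ for expected outcomes on a consistently ordered bipartite graph. Their proof uses analytic perturbation theory for a quadratic eigenvalue problem. We give a short, elementary proof of the full result. In the inner product defined by the Fisher information, each linearized update is a relaxed orthogonal projection, and only its relaxation parameter depends on $\alpha$. Local convergence follows from the Pythagorean theorem. On a bipartite graph, the convergence factor is the maximum of an explicit quotient whose numerator increases and whose denominator decreases with $\alpha$. The same representation recovers the synchronous results of Han, Lu, and Xu, and extends their quasi-convexity theorem from expected to arbitrary outcomes.
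\end{abstract}

\section{Introduction}

Paired comparison data on $n\ge2$ objects consist of numbers $\W=\{w_{ij}\}$, where $w_{ij}\ge0$ counts the wins of $i$ over $j$ and $w_{ii}=0$. We write $m_{ij}=w_{ij}+w_{ji}$, and the \emph{comparison graph} joins $i$ and $j$ when $m_{ij}>0$. The Bradley--Terry (BT) model~\cite{BT,Zermelo} ranks the objects by positive strengths $\bm\pi=(\pi_1,\dots,\pi_n)^\top$. Its winning probabilities and log-likelihood are
\[
p_{ij}=\frac{\pi_i}{\pi_i+\pi_j},\qquad l(\bm\pi)=\sum_{i,j}w_{ij}\log p_{ij}.
\]
We assume throughout that the directed graph with arcs $\{(i,j):w_{ij}>0\}$ is strongly connected. Then $l$ has exactly one stationary point $\pih$ with $\prod_i\widehat\pi_i=1$, the maximum likelihood estimator (MLE)~\cite{Ford,Zermelo}.

To compute $\pih$, Newman~\cite{Newman} proposed the updates
\begin{equation}\label{eq:newman}
\pi_i\leftarrow f_{\alpha,i}(\bm\pi)\coloneqq
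\frac{\sum_j w_{ij}(\alpha\pi_i+\pi_j)/(\pi_i+\pi_j)}{\sum_j(\alpha w_{ij}+w_{ji})/(\pi_i+\pi_j)},\qquad \alpha\ge0.
\end{equation}
They can be applied to all coordinates at once (\emph{synchronously}) or to one coordinate after another (\emph{asynchronously}). The case $\alpha=1$ is Zermelo's algorithm~\cite{Hunter,Zermelo}, but in Newman's experiments $\alpha=0$ was much faster.

Han, Lu, and Xu~\cite{HLX} explained this observation through the local convergence factors $\rs(\alpha)$ and $\ra(\alpha)$ of the two implementations. Their main result~\cite[Theorems~4.2 and~4.3]{HLX} says that $\ra(\alpha)<1$ always holds, and that $\ra$ increases with $\alpha$ for expected BT outcomes on a bipartite graph updated one side at a time. In that setting $\alpha=0$ is therefore optimal, even though $\rs(0)=1$. They prove convergence using Perron--Frobenius theory, a triangular splitting, and a M\"obius transformation. For monotonicity, they pass to a quadratic eigenvalue problem, linearize it as a definite pencil of size $2n$, and differentiate the analytic eigenvalue branches supplied by Rellich--Kato theory.

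The goal of this paper is to prove the same result without these steps. We work in the inner product given by the Fisher information at $\pih$. It does not depend on $\alpha$, and it makes every linearized coordinate update self-adjoint. Different values of $\alpha$ can then be compared on one test vector, so no eigenvalue has to be tracked or differentiated.

\paragraph{Contributions.} All our results follow from one description of the linearized updates, given in Lemma~\ref{lem:lin}.
\begin{enumerate}
\item \emph{Synchronous iterations}: We recover the formula and all the bounds of~\cite[Theorems~3.1 and~3.2]{HLX}. The quasi-convexity of $\rs$, proved there for expected outcomes, turns out to hold for all outcomes.
\item \emph{Asynchronous iterations}: We prove the main result of~\cite{HLX} in full, with strict monotonicity (Theorems~\ref{thm:conv} and~\ref{thm:main}). The Pythagorean theorem gives convergence, and the Rayleigh principle gives a formula for $\ra(\alpha)$ from which monotonicity can be read off.
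\end{enumerate}
No result of~\cite{HLX} is assumed. The sampling approximations in~\cite[Section~5]{HLX} are a separate topic and are not treated here.

\paragraph{Organization.} Section~\ref{sec:prelim} defines the iterations, reviews related work, and derives the linearization. Sections~\ref{sec:sync} and~\ref{sec:async} treat the synchronous and asynchronous schemes, and Section~\ref{sec:conc} concludes. The proof of the main result needs only Sections~\ref{sec:prelim} and~\ref{sec:async}.

\paragraph{Notation.} The coordinate vectors of $\R^n$ are $\bm e_1,\dots,\bm e_n$, and $\bm1$ is their sum. We write $\bm J_G$ for the Jacobian of a map $G$ at $\pih$, $\Lambda(\cdot)$ for the spectrum, and $\rho(\cdot)$ for the spectral radius. For self-adjoint operators, $\bm X\preceq\bm Y$ means that $\bm Y-\bm X$ is positive semidefinite. A maximum over the empty set is $0$.

\section{Preliminaries}\label{sec:prelim}

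\subsection{Newman's scheme and its convergence factors}

Let $F_\alpha=(f_{\alpha,1},\dots,f_{\alpha,n})^\top$ be the synchronous pass. Let $F^{(i)}_\alpha$ apply~\eqref{eq:newman} to coordinate $i$ alone, so that $A_\alpha=F_\alpha^{(n)}\circ\dots\circ F_\alpha^{(1)}$ is the asynchronous pass. Every object has a win and a loss, so these are smooth maps of the positive orthant into itself. Each pass is followed by the normalization $S(\bm\pi)=\bm\pi/(\prod_i\pi_i)^{1/n}$. The \emph{local convergence factors} are
\[
\rs(\alpha)\coloneqq\rho(\bm J_{S\circ F_\alpha}),\qquad
\ra(\alpha)\coloneqq\rho(\bm J_{S\circ A_\alpha}).
\]
An iteration whose factor is below $1$ converges to $\pih$, at least linearly, from all sufficiently close starting points~\cite[Section~10.1]{OR}.

Newman~\cite{Newman} proved global convergence of the asynchronous scheme and examined how the contraction of a single coordinate depends on $\alpha$. The resemblance of a full pass to a Gauss--Seidel step is noted in~\cite{HLX}. Our tools come from the classical theory of successive over-relaxation (SOR). There it is standard to view a sweep as a product of relaxed projections in the energy inner product, and the proof of Theorem~\ref{thm:conv} is the usual Ostrowski--Reich energy argument; see~\cite{Keller,OZ,Xu}. Logarithmic coordinates and the removal of a scaling symmetry have been used to reduce relaxed Sinkhorn and alternating minimization methods to SOR~\cite{LRSU,ORU,TCDP}. Those papers obtain the rate from Young's formula~\cite{Young} for a common relaxation parameter, whereas here every coordinate has its own parameter. We rely instead on the familiar fact that a product of two positive operators has nonnegative spectrum~\cite{HO}; see~\cite{RR} for its counterpart for two-variable Gibbs samplers.

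\subsection{Linearization by relaxed projections}

Put $u_i=\log\pi_i$ and
\[
c_i=\sum_jw_{ji}p_{ij},\qquad r_i=\sum_jw_{ij}p_{ij},\qquad
g_i=\frac{\partial l}{\partial u_i}=\sum_j(w_{ij}p_{ji}-w_{ji}p_{ij}).
\]
Both $c_i$ and $r_i$ are positive. The numerator in~\eqref{eq:newman} is $c_i+\alpha r_i+g_i$ and the denominator is $(c_i+\alpha r_i)/\pi_i$. Hence the update reads
\begin{equation}\label{eq:log}
u_i\leftarrow u_i+\log\Bigl(1+\frac{g_i}{c_i+\alpha r_i}\Bigr).
\end{equation}

From now on, coefficients are evaluated at $\pih$, where all $g_i$ vanish. Set $h_{ij}=m_{ij}p_{ij}p_{ji}$ and $h_i=\sum_jh_{ij}$. Since the comparison graph is connected, the Fisher information form
\[
\ip{\bm x}{\bm y}\coloneqq\sum_{i<j}h_{ij}(x_i-x_j)(y_i-y_j)
\]
is an inner product on $V\coloneqq\R^n/\R\bm1$, the space of vectors modulo constants. Norms, orthogonality, and self-adjointness always refer to this inner product. We have
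\begin{equation}\label{eq:gram}
\ip{\bm x}{\bm e_i}=\sum_jh_{ij}(x_i-x_j),\qquad
\|\bm e_i\|^2=h_i,\qquad \ip{\bm e_i}{\bm e_j}=-h_{ij}\quad(i\ne j).
\end{equation}
Define the orthogonal projection onto the line through $\bm e_i$, and a relaxation parameter, by
\[
\bm P_i\bm x\coloneqq\frac{\ip{\bm x}{\bm e_i}}{h_i}\,\bm e_i,\qquad
\omega_i=\omega_i(\alpha)\coloneqq\frac{h_i}{c_i+\alpha r_i}.
\]
The $\bm P_i$ do not depend on $\alpha$, and each $\omega_i$ decreases strictly to $0$ as $\alpha\to\infty$. Since the $\bm e_i$ span $V$,
\begin{equation}\label{eq:span}
\text{every nonzero $\bm x\in V$ has $\bm P_i\bm x\neq\bm0$ for some $i$.}
\end{equation}

\begin{lemma}\label{lem:lin}
For $\alpha\ge0$, consider the operators on $V$ given by
\begin{equation}\label{eq:T}
\Ts=\bm I-\sum_i\omega_i\bm P_i,\qquad
\Ta=(\bm I-\omega_n\bm P_n)\cdots(\bm I-\omega_1\bm P_1).
\end{equation}
\begin{enumerate}[label=(\alph*)]
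\item The eigenvalues of $\bm J_{F_\alpha}$ and $\bm J_{A_\alpha}$ are those of $\Ts$ and $\Ta$, respectively, with one additional eigenvalue $1$. Moreover, $\rs(\alpha)=\rho(\Ts)$ and $\ra(\alpha)=\rho(\Ta)$. In particular, both factors are continuous in $\alpha$.
\item For every $i$, we have $0<\omega_i<2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we may use the coordinates $\bm u$, since this replaces Jacobians at a fixed point by similar matrices. The derivative of $p_{ij}$ in the direction $\bm x$ is $p_{ij}p_{ji}(x_i-x_j)$, so that of $g_i$ is $-\ip{\bm x}{\bm e_i}$. Because $g_i=0$, the increment in~\eqref{eq:log} has derivative $-\ip{\bm x}{\bm e_i}/(c_i+\alpha r_i)$. Thus $F_\alpha^{(i)}$ fixes the MLE and has Jacobian $\bm I-\omega_i\bm P_i$ there. The Jacobians of $F_\alpha$ and $A_\alpha$ are therefore the expressions~\eqref{eq:T}, read on $\R^n$. Both fix $\bm1$ and induce $\Ts$ and $\Ta$ on $V$, which gives the first claim. The map $S$ subtracts the mean from $\bm u$, so it annihilates $\bm1$ and induces the identity on $V$. Composing with it only changes the additional eigenvalue from $1$ to $0$.

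For (b), we use the same estimate as~\cite[Section~2.2]{HLX}. Since $0<p_{ij}<1$,
\[
0<h_i=\sum_j(w_{ij}+w_{ji})p_{ij}p_{ji}<\sum_j(w_{ij}p_{ji}+w_{ji}p_{ij})=g_i+2c_i=2c_i.\qedhere
\]
\end{proof}

\subsection{The population model}

Given comparison counts $m_{ij}$ on a connected graph and true strengths $\bm\pi^*$ with $\prod_i\pi_i^*=1$, the \emph{population model} takes $w_{ij}=m_{ij}\pi_i^*/(\pi_i^*+\pi_j^*)$. We denote its convergence factors by $\brs$ and $\bra$. Here all $g_i$ vanish at $\bm\pi^*$, so $\pih=\bm\pi^*$. Substituting $w_{ij}=m_{ij}p_{ij}$ gives $c_i=h_i$ and $r_i=\sum_jh_{ij}\pi_i^*/\pi_j^*$. Hence
\begin{equation}\label{eq:pop}
\omega_i(\alpha)=\frac1{1+\alpha t_i},\qquad
t_i\coloneqq\sum_j\frac{h_{ij}}{h_i}\,\frac{\pi_i^*}{\pi_j^*}\in[\kappa_L^{-1},\kappa_L],
\end{equation}
where $\kappa_L\coloneqq\max_{m_{ij}>0}\pi_i^*/\pi_j^*$. In the coordinates $\bm u$, the Jacobian of $F_\alpha$ has diagonal entries $1-\omega_i\ge0$ and off-diagonal entries $\omega_ih_{ij}/h_i$. It is thus row-stochastic, and its eigenvalues have modulus at most $1$.

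\section{Convergence analysis of the synchronous scheme}\label{sec:sync}

In this section, we study $\Ts$ through the operator $\bm K(\alpha)\coloneqq\sum_i\omega_i(\alpha)\bm P_i$. By~\eqref{eq:span}, any combination of all the $\bm P_i$ with positive coefficients is self-adjoint and positive definite.

\subsection{Local convergence factor}

Since $\Ts=\bm I-\bm K(\alpha)$ and $\bm K(\alpha)$ is positive definite, Lemma~\ref{lem:lin}(a) gives the following at once.

\begin{theorem}[{\cite[Theorem~3.1]{HLX}}]\label{thm:sync}
The eigenvalues of $\bm J_{F_\alpha}$ are real and satisfy $1=\lambda_1>\lambda_2(\alpha)\ge\dots\ge\lambda_n(\alpha)$. Moreover, $\rs(\alpha)=\max\{\lambda_2(\alpha),-\lambda_n(\alpha)\}$.
\end{theorem}

\subsection{Variation with $\alpha$}

For $\lambda<1$ and $t\ge0$, let $\phi(\lambda,t)\coloneqq(\lambda+t)/(1+t)=1-(1-\lambda)/(1+t)$. This function is affine in $\lambda$ and increasing in $t$.

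\begin{lemma}\label{lem:mono}
For $k\ge2$, the function $\lambda_k(\alpha)$ is continuous, strictly increasing, and tends to $1$ as $\alpha\to\infty$. In the population model,
\begin{equation}\label{eq:sandwich}
\phi(\lambda_k(0),\kappa_L^{-1}\alpha)\le\lambda_k(\alpha)\le\phi(\lambda_k(0),\kappa_L\alpha).
\end{equation}
\end{lemma}

\begin{proof}
The operator $\bm K(\alpha)$ is continuous and tends to $\bm0$, and $\bm K(\alpha)-\bm K(\beta)$ is positive definite for $\alpha<\beta$. In the population model, \eqref{eq:pop} gives
\[
(1+\kappa_L\alpha)^{-1}\bm K(0)\preceq\bm K(\alpha)\preceq(1+\kappa_L^{-1}\alpha)^{-1}\bm K(0).
\]
By the min--max principle, these comparisons pass to the ordered eigenvalues.
\end{proof}

The next theorem contains~\cite[Theorem~3.2]{HLX}. Its first assertion no longer requires the population model.

\begin{theorem}\label{thm:quasi}
Let $s_0=\frac12(\lambda_2(0)+\lambda_n(0))$. For any strongly connected $\W$, there is a finite $\aopt\ge0$ such that $\rs$ is strictly decreasing on $[0,\aopt]$ and strictly increasing on $[\aopt,\infty)$. We have $\aopt=0$ if and only if $s_0\ge0$. In the population model, the following bounds hold.
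\begin{enumerate}[label=(\alph*)]
\item If $s_0\ge0$, then $\phi(\brs(0),\kappa_L^{-1}\alpha)\le\brs(\alpha)\le\phi(\brs(0),\kappa_L\alpha)$ for all $\alpha\ge0$.
\item If $s_0<0$, then $\kappa_L^{-1}|s_0|\le\aopt\le\kappa_L|s_0|$ and
\[
\frac{\brs(0)-\kappa_L^2|s_0|}{1+\kappa_L^2|s_0|}\le\brs(\aopt)\le\frac{\brs(0)-\kappa_L^{-2}|s_0|}{1+\kappa_L^{-2}|s_0|}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Given Lemma~\ref{lem:mono}, we follow the case analysis of~\cite{HLX}. The function $s=\frac12(\lambda_2+\lambda_n)$ increases strictly and continuously from $s_0$ towards $1$. We have $\rs=-\lambda_n$ where $s\le0$ and $\rs=\lambda_2$ where $s\ge0$. So we take $\aopt=0$ if $s_0\ge0$, and let $\aopt$ be the zero of $s$ otherwise.

Part (a) is~\eqref{eq:sandwich} with $k=2$. For (b), average~\eqref{eq:sandwich} over $k=2$ and $k=n$ at $\alpha=\aopt$. This yields $s_0+\kappa_L^{-1}\aopt\le0\le s_0+\kappa_L\aopt$, which are the bounds on $\aopt$. Inserting them into~\eqref{eq:sandwich} gives
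\[
\phi(\lambda_n(0),\kappa_L^{-2}|s_0|)\le\lambda_n(\aopt)\le\phi(\lambda_n(0),\kappa_L^{2}|s_0|).
\]
This is the last claim, because $\lambda_n=-\brs$ at both $0$ and $\aopt$.
\end{proof}

\section{Convergence analysis of the asynchronous scheme}\label{sec:async}

In this section, we prove the main result. We first establish convergence for arbitrary outcomes, and then turn to the dependence on $\alpha$ for bipartite graphs.

\subsection{Local convergence factor}

\begin{theorem}[{\cite[Theorem~4.2]{HLX}}]\label{thm:conv}
For any strongly connected $\W$ and any $\alpha\ge0$, the matrix $\bm J_{A_\alpha}$ has the simple eigenvalue $1$, and its other eigenvalues lie in the open unit disk. Consequently,
\begin{equation}\label{eq:ra}
\ra(\alpha)=\max\{|\lambda|:\lambda\in\Lambda(\bm J_{A_\alpha}),\ |\lambda|<1\}<1.
\end{equation}
\end{theorem}

\begin{proof}
For nonzero $\bm x\in V$, put $\bm x^{(0)}=\bm x$ and $\bm x^{(i)}=(\bm I-\omega_i\bm P_i)\bm x^{(i-1)}$. Applying the Pythagorean theorem at each step gives
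\begin{equation}\label{eq:energy}
\|\bm x\|^2-\|\Ta\bm x\|^2=\sum_i\omega_i(2-\omega_i)\,\|\bm P_i\bm x^{(i-1)}\|^2.
\end{equation}
All the coefficients are positive by Lemma~\ref{lem:lin}(b). By~\eqref{eq:span}, there is a first index $i$ with $\bm P_i\bm x\ne\bm0$. For this index $\bm x^{(i-1)}=\bm x$, so the sum is positive. As $V$ is finite-dimensional, $\rho(\Ta)\le\|\Ta\|<1$. The theorem now follows from Lemma~\ref{lem:lin}(a).
\end{proof}

\subsection{Variation with $\alpha$}

We consider the same class of graphs as~\cite{HLX}.

\begin{assumption}[Consistently ordered bipartite graph]\label{ass:bip}
The comparison graph is connected, and for some $1\le n_1<n$ every edge joins $\A_1=\{1,\dots,n_1\}$ to $\A_2=\{n_1+1,\dots,n\}$.
\end{assumption}

By~\eqref{eq:gram}, this assumption makes the vectors $\bm e_i$ on each side mutually orthogonal. A full pass is then a product of just two self-adjoint operators, which leads to the following formula.

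\begin{lemma}\label{lem:rayleigh}
Let Assumption~\ref{ass:bip} hold, and suppose that $\omega_i(\alpha)<1$ for all $i$. Then
\begin{equation}\label{eq:rayleigh}
\ra(\alpha)=\max_{\bm x\in V,\ \|\bm x\|=1}\;
\frac{1-\sum_{i\in\A_1}\omega_i\,\|\bm P_i\bm x\|^2}
{1+\sum_{j\in\A_2}\frac{\omega_j}{1-\omega_j}\,\|\bm P_j\bm x\|^2},
\end{equation}
and the numerator is positive for every unit vector $\bm x$.
\end{lemma}

\begin{proof}
We have $\bm P_i\bm P_j=\bm0$ for distinct $i,j$ on the same side. Hence $\Ta=\bm Y\bm X$, where
\[
\bm X=\bm I-\sum_{i\in\A_1}\omega_i\bm P_i,\qquad
\bm Y=\bm I-\sum_{j\in\A_2}\omega_j\bm P_j,\qquad
\bm Y^{-1}=\bm I+\sum_{j\in\A_2}\frac{\omega_j}{1-\omega_j}\bm P_j.
\]
The operators $\bm X$ and $\bm Y$ are positive definite, since each of their eigenvalues is $1$ or some $1-\omega_i$. Thus $\bm Y\bm X$ is similar to the positive definite operator $\bm Y^{1/2}\bm X\bm Y^{1/2}$. The Rayleigh principle and the substitution $\bm x=\bm Y^{1/2}\bm z$ give
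\[
\ra(\alpha)=\max_{\bm z\ne\bm0}\frac{\ip{\bm z}{\bm Y^{1/2}\bm X\bm Y^{1/2}\bm z}}{\ip{\bm z}{\bm z}}
=\max_{\bm x\ne\bm0}\frac{\ip{\bm x}{\bm X\bm x}}{\ip{\bm x}{\bm Y^{-1}\bm x}}.
\]
Since $\ip{\bm x}{\bm P_i\bm x}=\|\bm P_i\bm x\|^2$, this is~\eqref{eq:rayleigh}.
\end{proof}

In~\eqref{eq:rayleigh}, only the scalars $\omega_i$ depend on $\alpha$. This yields the main theorem.

\begin{theorem}[{\cite[Theorem~4.3]{HLX}}]\label{thm:main}
Consider the population model under Assumption~\ref{ass:bip}.
\begin{enumerate}[label=(\alph*)]
\item The factor $\bra(\alpha)$ is less than $1$ and strictly increasing on $[0,\infty)$. In particular, $\alpha=0$ is its unique minimizer.
\item At $\alpha=0$,
\[
\bra(0)=\max\{|\lambda|^2:\lambda\in\Lambda(\bm J_{F_0}),\ |\lambda|<1\}<1=\brs(0).
\]
Consequently, $\bra(\alpha)<\brs(\alpha)$ for all sufficiently small $\alpha\ge0$.
\end{enumerate}
\end{theorem}

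\begin{proof}
For (a), Theorem~\ref{thm:conv} gives $\bra(\alpha)<1$. Let $0<\alpha<\beta$, so that $0<\omega_i(\beta)<\omega_i(\alpha)<1$ for all $i$ by~\eqref{eq:pop}. Fix a vector $\bm x$ that attains the maximum~\eqref{eq:rayleigh} at $\alpha$. Replacing $\alpha$ by $\beta$ does not decrease the positive numerator and does not increase the denominator. By~\eqref{eq:span}, at least one of the two changes strictly. Hence $\bra(\alpha)<\bra(\beta)$. Continuity extends the strict increase to $[0,\infty)$.

For (b), we have $\omega_i(0)=1$, so the linearized update replaces $x_i$ by the average $\sum_jh_{ij}x_j/h_i$ over the opposite side. In the coordinates $\bm u$, there are therefore row-stochastic blocks $\bm B$ and $\bm C$ with
\[
\bm J_{F_0}=\begin{bmatrix}\bm0&\bm B\\ \bm C&\bm0\end{bmatrix},\qquad
\bm J_{F_0}^2=\begin{bmatrix}\bm B\bm C&\bm0\\ \bm0&\bm C\bm B\end{bmatrix},\qquad
\bm J_{A_0}=\begin{bmatrix}\bm0&\bm B\\ \bm0&\bm C\bm B\end{bmatrix}.
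\]
The products $\bm B\bm C$ and $\bm C\bm B$ have the same nonzero eigenvalues. So, as in the classical comparison of the Jacobi and Gauss--Seidel methods, the nonzero eigenvalues of $\bm J_{A_0}$ are exactly the squares of those of $\bm J_{F_0}$. Together with~\eqref{eq:ra}, this gives the formula for $\bra(0)$. The stochastic matrix $\bm J_{F_0}$ negates the vector that equals $1$ on $\A_1$ and $-1$ on $\A_2$. Hence $\brs(0)=1$ by Lemma~\ref{lem:lin}(a). The last claim follows from the continuity of both factors.
\end{proof}

\begin{remark}\label{rem:data}
The proof of (a) uses the population model only to ensure that $\omega_i<1$. For arbitrary strongly connected outcomes, this inequality holds whenever
\[
\alpha>\alpha_0\coloneqq\max\Bigl\{0,\ \max_i\frac{h_i-c_i}{r_i}\Bigr\}.
\]
Under Assumption~\ref{ass:bip}, the same proof therefore shows that $\ra$ is strictly increasing on $[\alpha_0,\infty)$. Since $c_i+r_i=\sum_jm_{ij}p_{ij}>h_i$, we always have $\alpha_0<1$. Thus Zermelo's choice $\alpha=1$ never minimizes $\ra$ on such a graph, whatever the outcomes.
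\end{remark}

For general comparison graphs, the identity~\eqref{eq:energy} also yields the eigenvalue inclusion region found in~\cite{HLX}.

\begin{proposition}[{\cite[Proposition~4.1]{HLX}}]
In the population model, let $\gamma=(1-\lambda_n(\alpha))/(2-\lambda_n(\alpha))$. Then $0<\gamma\le2/3$, and every eigenvalue $\lambda\ne1$ of $\bm J_{A_\alpha}$ satisfies $|\lambda-(1-\gamma)|\le\gamma$.
\end{proposition}

\begin{proof}
Let $b=1-\lambda_n(\alpha)\in(0,2]$ be the largest eigenvalue of $\sum_i\omega_i\bm P_i$, so that $\gamma=b/(1+b)$. Take a unit eigenvector $\bm x$ of $\Ta$ for $\lambda$ in the complexification of $V$, where~\eqref{eq:energy} still holds. Telescoping gives $(1-\lambda)\bm x=\sum_i\omega_i\bm P_i\bm x^{(i-1)}$. Taking the inner product with $\bm x$ and applying the Cauchy--Schwarz inequality, we obtain
\[
|1-\lambda|^2\le\Bigl(\sum_i\omega_i\|\bm P_i\bm x\|^2\Bigr)\Bigl(\sum_i\omega_i\|\bm P_i\bm x^{(i-1)}\|^2\Bigr)\le b\,(1-|\lambda|^2).
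\]
The last step uses~\eqref{eq:energy} and $\omega_i\le1$. Completing the square gives $|\lambda-1/(1+b)|\le b/(1+b)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Near the MLE, Newman's scheme is built from fixed orthogonal projections, and $\alpha$ only sets how far each step moves. The synchronous scheme adds these steps and the asynchronous scheme composes them. This description reduces the local convergence theorems of Han, Lu, and Xu to comparisons of quadratic forms. It also isolates the role of the population model in the optimality of $\alpha=0$: this is the value at which every $\omega_i$ equals $1$.

Two questions raised in~\cite{HLX} remain only partly answered. For arbitrary outcomes on a bipartite graph, Remark~\ref{rem:data} places the best asynchronous parameter in $[0,\alpha_0]$ but does not locate it. For other graphs or orderings, a pass is a product of three or more self-adjoint factors, and the argument of Lemma~\ref{lem:rayleigh} no longer applies. Numerical examples in~\cite{HLX} show that monotonicity can then fail, and it would be useful to know when it persists.

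\begin{thebibliography}{99}

\bibitem{BT} R.~A. Bradley and M.~E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika} 39 (1952), 324--345.

\bibitem{Ford} L.~R. Ford, Jr. Solution of a ranking problem from binary comparisons. \emph{Amer. Math. Monthly} 64 (1957), no.~8, part~II, 28--33.

\bibitem{HLX} R. Han, D. Lu, and Y. Xu. Convergence analysis of a family of Zermelo-type iterations for the Bradley--Terry model. arXiv:2607.22221 (2026).

\bibitem{HO} M. Hladnik and M. Omladi\v{c}. Spectrum of the product of operators. \emph{Proc. Amer. Math. Soc.} 102 (1988), 300--302.

\bibitem{Hunter} D.~R. Hunter. MM algorithms for generalized Bradley--Terry models. \emph{Ann. Statist.} 32 (2004), 384--406.

\bibitem{Keller} H.~B. Keller. On the solution of singular and semidefinite linear systems by iteration. \emph{J. SIAM Ser. B Numer. Anal.} 2 (1965), 281--290.

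\bibitem{LRSU} T. Lehmann, M.-K. von Renesse, A. Sambale, and A. Uschmajew. A note on overrelaxation in the Sinkhorn algorithm. arXiv:2012.12562 (2020).

\bibitem{Newman} M.~E.~J. Newman. Efficient computation of rankings from pairwise comparisons. \emph{J. Mach. Learn. Res.} 24 (2023), no.~238, 1--25.

\bibitem{OR} J.~M. Ortega and W.~C. Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. SIAM, 2000.

\bibitem{ORU} I.~V. Oseledets, M.~V. Rakhuba, and A. Uschmajew. Local convergence of alternating low-rank optimization methods with overrelaxation. arXiv:2111.14758 (2021).

\bibitem{OZ} P. Oswald and W. Zhou. Random reordering in SOR-type methods. arXiv:1510.04727 (2015).

\bibitem{RR} J.~S. Rosenthal and P. Rosenthal. Spectral bounds for certain two-factor non-reversible MCMC algorithms. \emph{Electron. Commun. Probab.} 20 (2015).

\bibitem{TCDP} A. Thibault, L. Chizat, C. Dossal, and N. Papadakis. Overrelaxed Sinkhorn--Knopp algorithm for regularized optimal transport. arXiv:1711.01851 (2017).

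\bibitem{Xu} J. Xu. Iterative methods by space decomposition and subspace correction. \emph{SIAM Rev.} 34 (1992), 581--613.

\bibitem{Young} D. Young. Iterative methods for solving partial difference equations of elliptic type. \emph{Trans. Amer. Math. Soc.} 76 (1954), 92--111.

\bibitem{Zermelo} E. Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 29 (1929), 436--460.

\end{thebibliography}

\end{document}
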